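# A Short Proof of the Adaptive Privacy Guarantee for Generalized Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellet et al. (2025) analyze privacy in decentralized learning through one theorem: the Gaussian matrix factorization mechanism with a column-echelon workload satisfies Gaussian Differential Privacy (GDP), even when the gradients are chosen adaptively. Their proof reduces the mechanism to one with independent noise, whose adaptive privacy requires a further argument. We give a direct proof that needs neither the reduction nor a composition theorem. Adding an adaptive gradient preserves volume, so the usual Gaussian density formula remains valid. We then interpolate between two neighboring inputs and append one Gaussian coordinate. The resulting laws have a Gaussian sufficient statistic, and conditioning on it yields the simulator that GDP requires.

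## 1 Introduction

The Matrix Factorization (MF) mechanism protects a stream of gradients $G$ by releasing $AG+BZ$, where $Z$ is Gaussian noise and the workload factors as $A=BC$. For a fixed stream, this is a post-processing of the Gaussian mechanism $CG+Z$. During training, however, each gradient depends on earlier outputs. Denisov et al. (2022) showed that this feedback costs no privacy when $A$ is lower triangular and invertible. In Decentralized Learning (DL), an attacker's observations can be partial or redundant. Bellet et al. (2025, Theorem 8) therefore extended the guarantee to rectangular and rank-deficient workloads, with a sensitivity that counts only the directions visible through $B$.

The existing route to their theorem has two stages. The first selects independent rows of $B$, takes an LQ decomposition, passes through three equivalent mechanisms, and checks that the echelon structure survives. The second, which their proof treats as known, is that the resulting Gaussian mechanism is private under adaptivity. This stage has content of its own: the adversary can decide during the run how to divide the sensitivity among the outputs, which is the setting of *fully adaptive* composition.

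In this note, we replace both stages by a change of variables and a Gaussian identity. Our contributions are the following:

(i) We obtain an explicit density for the adaptive mechanism, with no triangular decomposition and no case distinction on rank.

(ii) We deduce the theorem, with the same noise level and privacy parameter, directly from the definition of GDP.

The only probabilistic tools are Fubini's theorem, the existence of conditional distributions, and the fact that the moment generating function $e^{t^2/2}$ determines the law $\mathcal N(0,1)$.

## 2 Related work

**Adaptive matrix factorization.** Denisov et al. (2022) use Gaussian rotation invariance to pass to a triangular factorization; see Pillutla et al. (2025) for a survey. Bellet et al. (2025) extend this argument, and both the theorem proved here and the projected sensitivity are theirs. A related recent guarantee for correlated Gaussian releases uses block Cholesky factorization followed by adaptive composition (Kuang and Xia, 2026).

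**Fully adaptive composition.** The second stage above follows from the theorem that GDP composes under adaptively chosen budgets. Smith and Thakurta (2022) prove it with a simulator that computes a Cholesky factor online. Koskela et al. (2023) prove it with a supermartingale for the hockey-stick divergence, using dominating pairs and ordinary GDP composition. Tran et al. (2026) and Regehr et al. (2026) study which other families of mechanisms compose in this way. We invoke none of these results, but we borrow one idea: completing the unspent budget by an extra Gaussian observation appears in the supermartingale of Koskela et al.

**Changes of variables and sufficiency.** Our density formula is a finite-dimensional form of the formula of Girsanov (1960). The volume-preserving shears behind it are known in machine learning as additive coupling layers (Dinh et al., 2014). Simulating an experiment from a sufficient statistic is also classical (Halmos and Savage, 1949). Our contribution is to show that these tools apply directly to the columns of an arbitrary factorization and give the whole theorem.

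## 3 Background: The Adaptive Mechanism

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $B^\dagger$ for the Moore–Penrose pseudoinverse, and $G_j$ for row $j$ of $G$. Throughout,
$$
A=BC,\qquad B\in\mathbb R^{k\times m},\quad C\in\mathbb R^{m\times N},\quad G\in\mathbb R^{N\times d},\quad Z\in\mathbb R^{m\times d}.
$$

**Definition 1 (GDP; Dong et al., 2022).** A mechanism is *$\mu$-GDP* if, for each pair of neighboring inputs, some randomized map $h$ sends $\mathcal N(0,1)$ to the first output law and $\mathcal N(\mu,1)$ to the second.

A *participation scheme* $\Pi$ is a nonempty family of subsets of $\{1,\dots,N\}$. We write $G\simeq_\Pi G'$ when the rows of $G-G'$ vanish outside some $\pi\in\Pi$ and have norm at most $1$. Other clipping levels follow by scaling.

**Definition 2 (Sensitivity; Bellet et al., 2025).** The sensitivity of $C$ relative to $B$ is given by
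$$
\operatorname{sens}_\Pi(C;B)^2=\max_{G\simeq_\Pi G'}\operatorname{tr}\big((G-G')^\top C^\top B^\dagger BC\,(G-G')\big).
$$

Let $p_j$ be the index of the first nonzero entry in column $j$ of $A$, with $p_j=k+1$ for a zero column. Thus $p_j$ is the first observation that involves $G_j$. If $A$ is *column-echelon*, then
$$
p_1\le p_2\le\dots\le p_N. \tag{1}
$$
We assume (1) from now on and use no other property of the echelon form.

**Definition 3 (Adaptive gradients).** A *gradient rule* is a Borel map $G:\mathbb R^{k\times d}\to\mathbb R^{N\times d}$ such that $G_j(o)$ depends only on the rows of $o$ with index less than $p_j$. Its *view* is the solution $\mathcal O$ of
$$
\mathcal O=A\,G(\mathcal O)+BZ. \tag{2}
$$
Two rules are *neighbors* if $G(o)\simeq_\Pi G'(o)$ for every $o$.

Equation (2) has exactly one solution, because row $i$ of its right side involves only earlier rows of $\mathcal O$.

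Definition 3 writes out, for an echelon workload, the adaptive model of Denisov et al. (2022) to which Bellet et al. refer. An adversary proposes two neighboring streams as it sees the outputs, and the mechanism runs on one of them. A gradient may depend on earlier gradients, since these are themselves functions of earlier outputs. The pattern $\pi$ may depend on $o$. We also allow the rules to share a random seed independent of $Z$.

## 4 Adaptivity as a Change of Variables

The view need not have a density, since $B$ can be singular. We therefore represent it as $BX$, where $X$ has a density on the noise space $\mathbb R^{m\times d}$.

### 4.1 Warm-up: fixed gradients

Set $\bar C=B^\dagger BC$. Since $BB^\dagger B=B$ and $B^\dagger B$ is an orthogonal projection,
$$
B\bar C=A,\qquad \bar C^\top\bar C=C^\top B^\dagger BC,\qquad \operatorname{sens}_\Pi(C;B)=\max_{G\simeq_\Pi G'}\|\bar C(G-G')\|. \tag{3}
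$$
If $G$ is fixed and $Z$ has density $\varphi$, the view is $BX$ for $X=Z+\bar CG$, and $X$ has density $\varphi(x-\bar CG)$.

### 4.2 General formulation

The same formula holds for adaptive gradients. We prove this in Appendix A by adding the gradients one at a time.

**Lemma 4.** *Let $Z$ have density $\varphi$. The view of any gradient rule $G$ can be written as $BX$, where $X$ has density*
$$
x\longmapsto\varphi\big(x-\bar C\,G(Bx)\big).
$$

## 5 The Privacy Guarantee

We can now state the theorem. Its proof is in Appendix B.

**Theorem 5 (Bellet et al., 2025, Theorem 8).** *Let $A=BC$ be column-echelon, let $\Pi$ be a participation scheme, and let $\sigma>0$. If*
$$
Z\sim\mathcal N(0,\nu^2)^{m\times d},\qquad \nu=\sigma\operatorname{sens}_\Pi(C;B),
$$
*then the mechanism $G\mapsto AG+BZ$ is $\frac1\sigma$-GDP for adaptively chosen gradients. Moreover,*
$$
\operatorname{sens}_\Pi(C;B)^2\le\max_{\pi\in\Pi}\sum_{i,j\in\pi}\big|(C^\top B^\dagger BC)_{ij}\big|. \tag{4}
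$$

The proof applies Lemma 4 to every rule on the line through two neighbors. Once a coordinate is appended to absorb the unspent sensitivity, the likelihood ratios along this line take the form $e^{tS-t^2/2}$ for a single statistic $S$. Every likelihood ratio has mean one, and this forces $S$ to be standard normal. No analysis of individual rounds is needed.

**Remark 6 (The square in (4)).** Bellet et al. print (4) without the square on the left. The square is needed: for $B=1$, $A=C=\frac12$ and $\Pi=\{\{1\}\}$, the sensitivity is $\frac12$ and the sum is $\frac14$. The printed inequality follows from (4) whenever its right side is at least $1$. The privacy claim is unaffected, since $\nu$ is defined by the sensitivity itself.

**Remark 7 (The meaning of the past).** As in the model of Denisov et al., gradients depend on past *observations*. The statement would be false if they could depend arbitrarily on past messages hidden from the attacker, as Appendix C shows. An application to partially observed networks must therefore check Definition 3. Koskela and Kulkarni (2025) note the same restriction in their analysis of gossip algorithms.

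## 6 Conclusion

The adaptive guarantee for generalized MF follows from two facts: adding a gradient determined by past observations preserves volume, and probability densities integrate to one. Each hypothesis has one role. The factorization places the gradients in the noise space, the echelon form makes their addition a sequence of shears, and the sensitivity bound leaves room for the extra coordinate.

## A Proof of Lemma 4

Let $c_j$ be column $j$ of $\bar C$, and define maps on $\mathbb R^{m\times d}$ by
$$
T_j(x)=x+c_j\,G_j(Bx),\qquad T=T_N\circ\dots\circ T_1.
$$
By (3), $Bc_\ell$ is column $\ell$ of $A$. By (1), it vanishes above row $p_j$ whenever $\ell\ge j$. Hence
$$
G_j\big(B(x+c_\ell v)\big)=G_j(Bx)\qquad\text{for all }\ell\ge j,\ v\in\mathbb R^{1\times d}. \tag{5}
$$

Taking $\ell=j$ shows that $T_j$ translates each coset of the subspace $\{c_jv:v\in\mathbb R^{1\times d}\}$ within itself. So $T_j$ is a bijection, and it preserves Lebesgue measure by Fubini's theorem. The same then holds for $T$.

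Let $x=T(z)$. In this composition, the input of $T_j$ differs from $x$ by a sum of terms $c_\ell v_\ell$ with $\ell\ge j$. By (5), step $j$ therefore adds $c_jG_j(Bx)$. Summing over $j$ gives
$$
x=z+\bar C\,G(Bx). \tag{6}
$$
Thus $X=T(Z)$ has density $\varphi(T^{-1}(x))=\varphi(x-\bar C\,G(Bx))$. Multiplying (6) by $B$ shows that $BX$ solves (2). ∎

## B Proof of Theorem 5

Fix neighboring rules $G,G'$ and put $\mu=1/\sigma$. If the sensitivity is zero, then $AG=AG'$ by (3), so the views coincide. Otherwise, replace $(B,C,Z)$ by $(\nu B,C/\nu,Z/\nu)$. This leaves the views unchanged, makes $Z$ standard normal, and makes the sensitivity equal to $\mu$. Write $\varphi$ for the standard normal density in any dimension.

**Interpolation.** For every $t\in\mathbb R$, the map $G^t=G+\frac t\mu(G'-G)$ is a gradient rule, with $G^0=G$ and $G^\mu=G'$. Define
$$
z(x)=x-\bar C\,G(Bx),\qquad u(x)=\tfrac1\mu\,\bar C\big(G'(Bx)-G(Bx)\big),\qquad r(x)=\sqrt{1-\|u(x)\|^2}.
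$$
The square root is real by (3).

Let $X_t$ be given by Lemma 4 for $G^t$, and let $Y_t=t\,r(X_t)+\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $X_t$. The law $P_t$ of $(X_t,Y_t)$ has density
$$
q_t(x,y)=\varphi\big(z(x)-t\,u(x)\big)\,\varphi\big(y-t\,r(x)\big).
$$
Expanding the squares and using $\|u\|^2+r^2=1$ gives
$$
q_t=q_0\,e^{tS-t^2/2},\qquad\text{where}\quad S(x,y)=\langle z(x),u(x)\rangle+y\,r(x). \tag{7}
$$

**The simulator.** Integrating (7) gives $\mathbb E_{P_0}[e^{tS}]=e^{t^2/2}$ for all real $t$. Hence $S\sim\mathcal N(0,1)$ under $P_0$.

Let $K_s$ be the conditional law of $(x,y)$ given $S=s$ under $P_0$. By (7), every Borel set $E$ satisfies
$$
P_t(E)=\int K_s(E)\,e^{ts-t^2/2}\varphi(s)\,ds=\int K_s(E)\,\varphi(s-t)\,ds.
$$
Define $h(s)$ by drawing $(x,y)\sim K_s$ and returning $Bx$. Then $h$ sends $\mathcal N(t,1)$ to the law of $BX_t$, which is the view of $G^t$. Taking $t=0$ and $t=\mu$ proves $\mu$-GDP.

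If the rules use a random seed, include it as a further coordinate alongside $(x,y)$. Its law does not depend on $t$, so (7) and the construction of $h$ apply unchanged, and $h$ may output the seed as well.

**The sensitivity bound.** Suppose the rows of $D\in\mathbb R^{N\times d}$ vanish outside $\pi$ and have norm at most $1$. By Cauchy–Schwarz,
$$
\|\bar CD\|^2=\sum_{i,j\in\pi}(\bar C^\top\bar C)_{ij}\langle D_i,D_j\rangle\le\sum_{i,j\in\pi}\big|(\bar C^\top\bar C)_{ij}\big|.
$$
Together with (3), this gives (4). ∎

## C The Example for Remark 7

This appendix is not used in the proof. Take $d=1$, $\Pi=\{\{1\}\}$, and, for $\varepsilon>0$,
$$
A=(1),\qquad B=(1\ \ \varepsilon),\qquad C=(0\ \ 1/\varepsilon)^\top.
$$
The sensitivity is $(1+\varepsilon^2)^{-1/2}$, so $\nu\le\sigma$. The view $Z_1+G+\varepsilon Z_2$ describes a node that receives a hidden message $Z_1$, adds its gradient and fresh noise, and releases the result.

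Suppose the gradient could depend on $Z_1$. Choose $G,G'\in[-\frac12,\frac12]$ so that $Z_1+G\in\mathbb Z$ and $Z_1+G'\in\mathbb Z+\frac12$. Then $G\simeq_\Pi G'$ on every run. Now test whether the view lies within $\frac14$ of an integer. Under either input, this test errs with probability at most
$$
\Pr\big(\varepsilon|Z_2|\ge\tfrac14\big)\le16\,\varepsilon^2\sigma^2.
$$
The total variation distance between the two views therefore tends to $1$ as $\varepsilon\to0$. Under $\frac1\sigma$-GDP it would be at most the distance between $\mathcal N(0,1)$ and $\mathcal N(1/\sigma,1)$, which is a constant less than $1$.
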